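# Local Acceleration at Singular Minimizers: Past the Inverse-Square Rate with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex functions with a Lipschitz Hessian, Tupitsa's CaCuSESOP converges at the rate $O(K^{-2})$ after $K$ gradients and Hessian–vector products, and accelerates locally if the Hessian at the minimizer is positive definite. We show that a faster rate needs no nondegeneracy. Under the same global assumptions, a parameter-free method that stores a constant number of vectors attains $O((\log K/K)^{12/5})$ on every problem. The constant involves the ratio $\kappa_\star$ of the extreme *nonzero* Hessian eigenvalues on the solution set, but not the dimension. The method keeps the uniform inverse-square bound and the accelerated linear rate at a nondegenerate minimizer.

Under a doubling condition the exponent improves to $3$. Under cubic growth, $O(\sqrt{\kappa_\star}\log^2(1/\varepsilon))$ calls suffice. We prove that these last two bounds are optimal for linear-span methods, including their logarithms and their dependence on $\kappa_\star$.

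## 1 Introduction

This paper concerns convex minimization with gradients, Hessian–vector products (HVPs), and a constant number of stored vectors. Each gradient and each HVP counts as one call, including those used in inner solves.

### 1.1 Motivation

Tupitsa [1] proves an inverse-square rate for a parameter-free cubic subspace method. If the Hessian at the minimizer is positive definite, that method also has local complexity $O(\sqrt{\kappa_\star}\log(1/\varepsilon))$. At a singular minimizer, the guarantee remains inverse-square unless a local Polyak–Łojasiewicz inequality holds.

The lower bound in [1] seems to leave no room for improvement. However, its hard function for a budget of $M$ calls has the Hessian eigenvalue $(M+1)^{-2}$. For any fixed problem, the Hessian spectrum at a minimizer has a gap above zero. On a quadratic, Krylov methods exploit this gap and ignore the kernel.

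A nonlinear function is harder because the zero eigenvalues become positive at the iterates. Lipschitz continuity bounds them by the distance to the solution set, which can decay arbitrarily slowly. We show that convexity forces them to decay at an explicit rate along an accelerated trajectory. The spectrum then has two clusters, and regularized Newton systems become cheap to solve.

### 1.2 Related work

Table 1 lists dimension-free call counts. The doubling and growth conditions are defined in Section 2.1.

**Table 1.** Dependence on the accuracy $\varepsilon$, with $\ell=\log(1/\varepsilon)$.

| Method | General case | Doubling | Cubic growth | Positive definite Hessian |
|---|---|---|---|---|
| CaCuSESOP [1] | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\ell$ |
| Growth-adaptive methods [2–4] | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/6}$ | $\ell$ |
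| Algorithm 1 | $\varepsilon^{-5/12}\ell$ | $\varepsilon^{-1/3}\ell$ | $\ell^2$ | $\ell$ |
| Lower bound, Theorem 4.7 | $\varepsilon^{-1/3}\ell$ | $\varepsilon^{-1/3}\ell$ | $\ell^2$ | |

**First-order methods.** Under growth of order $p>2$, restarts give $O(\varepsilon^{1/p-1/2})$ calls [2]. Recent methods adapt to unknown growth and curvature [3, 4]. Their bounds depend on the size of the curvature, which does not tend to zero unless the whole Hessian vanishes at the solution. Without growth, the rate $o(K^{-2})$ is known for each fixed function [5], with no gain in the exponent. Unaccelerated bounds in terms of the Hessian at the minimizer appear in [6]. Acceleration of subspace methods without the strong-convexity parameter is studied in [7].

**Second-order and dimension-dependent methods.** Faster rates are known when a linear solve counts as one operation [8–10]. The closest algorithm to ours is that of Carmon et al. [9], which uses a minimum-residual solver inside the Monteiro–Svaiter scheme [8]. Its bound on HVPs still has order $\varepsilon^{-1/2}$. Quasi-Newton [11] and cutting-plane methods [12] improve on this order, and are eventually faster than our bound in a fixed dimension. Their guarantees depend on the dimension, and they store dense matrices.

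**Separated scales.** Fast Krylov convergence on clustered spectra is classical [13]. Kelner et al. [14] obtain related results for sums of non-interacting strongly convex functions. The closest work on singular minimizers is that of Davis, Drusvyatskiy, and Jiang [15], who combine short gradient steps with Polyak steps. They prove a local $\log^2(1/\varepsilon)$ bound under quartic growth and higher smoothness. On that class their bound is better than ours. Our general result needs no growth condition and only a Lipschitz Hessian.

**Borrowed tools.** The acceptance test and the distance potential come from [8], and the use of a minimum-residual solver with that test comes from [9]. Epochs with a fixed coupling weight and a final average follow [16]. Composing Chebyshev polynomials with a polynomial map is a standard way to treat several intervals; see [17]. The first-exit argument is taken from [1], as is the use of Meinardus' interpolation weights [18] in the lower bound.

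### 1.3 Contributions and organization

- **A faster rate for every problem.** Under the global assumptions of [1], the number of calls is $O(\varepsilon^{-5/12}\log(1/\varepsilon))$, with explicit dimension-free dependence on the problem constants (Theorem 4.5).
- **Adaptation to the type of minimizer.** The same run attains every entry in its row of Table 1. It is given no problem constant and does not know the rank of the Hessian. It also retains the global and local orders of [1] (Theorems 3.2 and 4.6).
- **Matching lower bounds.** The doubling and cubic-growth bounds are optimal up to universal constants in the oracle class of [1] (Theorem 4.7). In the general case, we do not determine the best exponent of $1/\varepsilon$ between $1/3$ and $5/12$.

Section 2 defines the method and analyzes one step. Section 3 proves the inverse-square bound, and Section 4 improves it. The lower bounds are proved in Appendix A.

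## 2 The method and its one-step estimates

### 2.1 Notation and assumptions

Norms are Euclidean, and $\mathbb B(x,r)$ is a closed ball. The letters $c,C$ denote positive universal constants that may change between occurrences. We fix a starting point $x^0$ that is not a minimizer and use the three assumptions of [1].

1. The function $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$.
2. The set $\mathcal C_0=\{x:f(x)\le f(x^0)\}$ is bounded.
3. For some $H>0$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|$ on $\mathcal C_0$.

Let $\mathcal D=\mathbb R^d$ if the last inequality holds everywhere, and let $\mathcal D=\mathcal C_0$ otherwise. For $x,x+s\in\mathcal D$,

$$
\begin{aligned}
\bigl|f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^T\nabla^2f(x)s\bigr|&\le\tfrac H3\|s\|^3,\\
\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|&\le H\|s\|^2.
\end{aligned}\tag{1}
$$

Write $X^\star$ for the solution set, $\Delta(x)=f(x)-f_\star$, and

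$$
\Delta_0=\Delta(x^0),\qquad L_0=\max_{x\in\mathcal C_0}\|\nabla^2f(x)\|,\qquad D_0=\max_{x\in\mathcal C_0}\operatorname{dist}(x,X^\star).
$$

This $D_0$ is no larger than the radius used in [1]. The first lemma shows that a spectral gap is automatic.

**Lemma 2.1 (Common kernel).** *The Hessian has the same kernel $\mathcal N$ at all minimizers. There are $0<\mu_\star\le L_\star$ such that its spectrum at every minimizer lies in $\{0\}\cup[\mu_\star,L_\star]$.*

*Proof.* Let $x,x'\in X^\star$ and $u\in\ker\nabla^2f(x')$. For $0<\alpha\le1$, the point $x_\alpha=(1-\alpha)x+\alpha x'$ is a minimizer, and

$$
\Delta(x_\alpha+tu)\le\alpha\Delta(x'+tu/\alpha)=o(t^2).
$$

Hence $\nabla^2f(x_\alpha)u=0$. Letting $\alpha\to0$ gives $\nabla^2f(x)u=0$. The Hessians are therefore positive definite on one subspace $\mathcal N^\perp$, and compactness of $X^\star$ gives uniform bounds. If $\mathcal N=\mathbb R^d$, any $\mu_\star=L_\star>0$ will do. ∎

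Put $\kappa_\star=L_\star/\mu_\star$. Two optional conditions will sharpen the general result. The *doubling condition*, with $\Gamma\ge1$, asks that each $x\in\mathcal C_0$ admit a minimizer $x^\star$ with

$$
\Delta(2x-x^\star)\le\Gamma\Delta(x).\tag{2}
$$

Convex polynomials of degree $q$ satisfy it with $\Gamma=6^q$, by Chebyshev's extrapolation inequality. *Growth of order $p$*, with $\sigma>0$, means

$$
\Delta(x)\ge\sigma\operatorname{dist}(x,X^\star)^p\qquad(x\in\mathcal C_0).\tag{3}
$$

Cubic growth is the strongest possible when $\mathcal N\ne\{0\}$. Indeed, take a unit $u\in\mathcal N$ and let $x^\star$ maximize $u^Tx$ over $X^\star$. For small $t>0$, the point $x^\star+tu$ has distance $t$ from $X^\star$ and gap at most $Ht^3/3$.

Since smoothness is assumed only on $\mathcal C_0$, we need criteria for staying there.

**Lemma 2.2 (Staying in the sublevel set).** *Let $x\in\mathcal C_0$.*

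*(i) If $f(x)+t\nabla f(x)^Ts+\frac{L_0}2t^2\|s\|^2<f(x^0)$ for all $t\in(0,1]$, then $x+s\in\mathcal C_0$.*

*(ii) If $\Delta(x)\le\Delta_0/4$, then $\mathbb B(x,r_{\rm in})\subseteq\mathcal C_0$, where $r_{\rm in}=\frac12\sqrt{\Delta_0/L_0}$.*

*Proof.* In (i), either $f(x)<f(x^0)$ or $\nabla f(x)^Ts<0$, so an initial part of the segment lies in $\mathcal C_0$. At an exit point the value would equal $f(x^0)$. The quadratic upper bound is valid up to that point and gives a smaller value, a contradiction.

For (ii), applying (i) to the step $-\nabla f(x)/L_0$ gives $\|\nabla f(x)\|^2\le2L_0\Delta(x)$. If $\|s\|\le r_{\rm in}$, the left side in (i) is thus at most

$$
f_\star+\bigl(\sqrt{\Delta(x)}+\sqrt{L_0/2}\,r_{\rm in}\bigr)^2<f(x^0).\qquad∎
$$

### 2.2 The algorithm

The method runs in epochs whose weights $A_j$ double. The gradient is evaluated at an extrapolated point, but the Hessian is evaluated at the last accepted point. This choice lets us control the spectrum in rejected trials too.

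> **Algorithm 1: Restarted Newton–Krylov acceleration**
>
> Set $\bar x^0=x^0$ and $g^0=\nabla f(x^0)$. By doubling or halving any positive guess, find $A_0$ such that $f(x^0-tg^0)\le f(x^0)-\frac t2\|g^0\|^2$ holds for $t=A_0$ and fails for $t=2A_0$.
>
> For $j=0,1,\ldots$, set $A=A_j=2^jA_0$, $x=z=\bar x^j$, and $\theta=1/8$. Repeat the following trial until the recorded weights sum to at least $32A$.
>
> 1. Set $\lambda=1/(4A\theta^2)$, $a=A\theta/(1-\theta)$, and $y=x+\theta(z-x)$.
> 2. Run MINRES from zero on $(\nabla^2f(x)+\lambda I)s=-\nabla f(y)$. Stop when the residual norm is at most $\lambda\|s\|/4$.
> 3. Evaluate $g=\nabla f(y+s)$.
> 4. If $\|g+\lambda s\|\le\lambda\|s\|/2$, accept: set $x\gets y+s$ and $z\gets z-ag$, and record the new $x$ with weight $a$. Otherwise set $\theta\gets\theta/2$.
>
> Let $\bar x^{j+1}$ be the weighted average of the points recorded in this epoch.

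Iteration $i$ of MINRES [19] minimizes the residual over the $i$th Krylov space. It uses one HVP and short recurrences. Algorithm 1 therefore needs $O(d)$ memory and $O(d)$ arithmetic per call. Function values occur only in the initial search, which takes $O(1+|\log(A_0/t_{\rm init})|)$ of them from a guess $t_{\rm init}$. We assume exact arithmetic.

The output at any time is the latest $\bar x^j$. For $0<\varepsilon<\Delta_0$, let $K(\varepsilon)$ be the number of calls made until the output has gap at most $\varepsilon$. The point $x$ at the start of a trial is its *base point*.

### 2.3 The cost of the linear solve

The next lemma bounds the work of MINRES on a spectrum with two clusters. The solver need not know where they are.

**Lemma 2.3 (Two clusters).** *Suppose the spectrum of $B=\nabla^2f(x)$ lies in $[0,\eta]\cup[m,M]$, where $0<\lambda\le\eta$ and $0<m\le M$. Then the trial uses at most*

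$$
C\sqrt{M/m}\,\sqrt{\eta/\lambda}\,\log(2+m/\eta)
$$

*calls.*

*Proof.* It suffices to find a polynomial $\varphi$ of at most this degree with $\varphi(0)=1$ and $|t\varphi(t)|\le\lambda/5$ on the spectrum of $B+\lambda I$. Indeed, let $\hat s$ be the exact solution. After $\deg\varphi$ iterations the residual is at most $\lambda\|\hat s\|/5$. Then $\|s\|\ge\frac45\|\hat s\|$, so the stopping test holds. The two gradients are absorbed in $C$.

Let $\mathsf T_n$ be the Chebyshev polynomial, and put

$$
F_n(t)=\frac{1-\mathsf T_n(1-2t)}{2n^2t}.
$$

This polynomial has degree $n-1$, and $F_n(\sin^2\alpha)=(\sin n\alpha/(n\sin\alpha))^2$. Thus $F_n(0)=1$, and on $[0,1]$ we have $0\le F_n\le1$ and $tF_n(t)\le n^{-2}$.

If $2\eta\ge m$, the shifted spectrum lies in $[0,U]$ with $U=4\eta M/m$. Take $\varphi(t)=F_n(t/U)$ with $n=\lceil\sqrt{5U/\lambda}\rceil$.

Otherwise it lies in $[0,2\eta]\cup[m,2M]$. With $k=\lceil\sqrt{8M/m}\rceil$ and $q=\lceil\log_4(m/\eta)\rceil$, define

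$$
S(t)=F_k\bigl(t/(2M)\bigr)^q,\qquad P(t)=1-\Bigl(1-\frac t{2\eta}\Bigr)S(t).
$$

On $[0,2\eta]$ we have $0\le S\le1$, and hence $t/(2\eta)\le P\le1$. On $[m,2M]$ we have $0\le tS\le m4^{-q}\le\eta$, and hence $1\le P\le3/2$. On both intervals, therefore, $0\le tS\le2\eta P$.

Take $\varphi=S\cdot F_n(P/2)$ with $n=\lceil\sqrt{20\eta/\lambda}\rceil$. Then $\varphi(0)=1$ and $0\le t\varphi\le4\eta/n^2\le\lambda/5$. Its degree is at most $n(kq+1)$. ∎

### 2.4 Two estimates for an accepted step

An accepted step decreases two quantities. The first keeps the iterates in the sublevel set. The second retains the inner product $g^T(x^+-x^\star)$, which will later control the curvature.

**Lemma 2.4 (Energy and distance).** *Let an accepted trial move $(x,z)$ to $(x^+,z^+)$. For every $x^\star\in X^\star$,*

$$
f(x^+)+\frac{\|z^+-x^+\|^2}{2A}+\frac{\|g\|^2}{3\lambda}\le f(x)+\frac{\|z-x\|^2}{2A},\tag{4}
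$$

$$
A\Delta(x^+)+\tfrac12\|z^+-x^\star\|^2+a\,g^T(x^+-x^\star)\le A\Delta(x)+\tfrac12\|z-x^\star\|^2.\tag{5}
$$

*Proof.* Put $w=z-x$. Squaring the acceptance test and using convexity gives

$$
-g^Ts\ge\frac{\|g\|^2}{2\lambda}+\frac{3\lambda}8\|s\|^2,\qquad
f(x^+)-f(x)\le g^T(x^+-x)=g^T(\theta w+s).\tag{6}
$$

We have $z^+-x^+=(1-\theta)(w-ag)-\theta(s/\theta+ag)$. Convexity of the squared norm, together with $(1-\theta)a=A\theta$ and $g^Ts\le0$, yields

$$
\frac{\|z^+-x^+\|^2}{2A}\le\frac{\|w\|^2}{2A}-\theta g^Tw+\frac{a^2}{2A}\|g\|^2+\frac{\|s\|^2}{2A\theta}.
$$

Since $\theta\le1/8$, the last two coefficients are at most $1/(6\lambda)$ and $\lambda/4$. Combining this with (6) proves (4).

Next, $z-x^+=\frac Aa(x^+-x)-s/\theta$. By (6) and $1/(\theta\lambda)=4A\theta\ge a$,

$$
a\,g^T(z-x^\star)\ge a\,g^T(x^+-x^\star)+A\bigl(f(x^+)-f(x)\bigr)+\tfrac12a^2\|g\|^2.
$$

Expanding $\frac12\|z-ag-x^\star\|^2$ proves (5). ∎

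## 3 Baseline convergence

We first sum the one-step estimates over an epoch. Define

$$
\Delta_j=\Delta(\bar x^j),\qquad R_j=\operatorname{dist}(\bar x^j,X^\star),\qquad \rho_j^2=2A_j\Delta_j+R_j^2.
$$

Within epoch $j$, let $x^\star$ be the minimizer nearest to $\bar x^j$. Number the accepted points $x^1,x^2,\ldots$, and let $\theta_k,\lambda_k,a_k$ be the parameters that produced $x^k$. Put $\gamma_k=\nabla f(x^k)^T(x^k-x^\star)$, so that $\gamma_k\ge\Delta(x^k)$. Lemma 2.4 gives

$$
\Delta(x^k)+\frac{\|z^k-x^k\|^2}{2A}+\frac{\|\nabla f(x^k)\|^2}{3\lambda_k}\le\Delta_j,\tag{7}
$$

$$
\sum_ka_k\gamma_k\le\frac{\rho_j^2}2,\qquad \|x^k-x^\star\|\le2\rho_j.\tag{8}
$$

For the last bound, (5) gives $\|z^k-x^\star\|\le\rho_j$ and (7) gives $\|z^k-x^k\|\le\rho_j$.

By Lemma 2.2(i), the initial test holds for all $t\le1/L_0$. It fails for large $t$ because $f$ is bounded below. Also, $A_0\|g^0\|^2\le2\Delta_0\le2\|g^0\|R_0$. Therefore

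$$
A_0>\frac1{2L_0},\qquad A_0\Delta_0\le A_0\|g^0\|R_0\le2R_0^2.\tag{9}
$$

**Lemma 3.1 (One epoch).** *Epoch $j$ ends after $K_j\le C\sqrt{L_0A_j}$ calls, and*

$$
\Delta_{j+1}\le\min\Bigl\{\Delta_j,\frac{\rho_j^2}{64A_j}\Bigr\},\qquad \rho_{j+1}\le\frac{\rho_j}4+R_{j+1}.\tag{10}
$$

*Proof.* **Step 1: a trial with $\lambda\ge4L_0$ is accepted.** We first show that $y\in\mathcal C_0$. This is clear if $w=z-x$ is zero. Otherwise $x=x^k$ for some $k\ge1$, and $\lambda\ge\lambda_k$. For $0<t\le1$,

$$
t\theta\nabla f(x)^Tw+\tfrac{L_0}2t^2\theta^2\|w\|^2
\le\frac{\|\nabla f(x)\|^2}{4\lambda}+\frac98\lambda\theta^2\|w\|^2
<\frac{\|\nabla f(x)\|^2}{3\lambda_k}+\frac{\|w\|^2}{2A}.
$$

Now (7) and Lemma 2.2(i) give $y\in\mathcal C_0$.

The MINRES test implies $\nabla f(y)^Ts\le-\frac34\lambda\|s\|^2$, so the same lemma gives $y+s\in\mathcal C_0$. All Hessians on $\mathcal C_0$ lie between $0$ and $L_0I$. Hence

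$$
\|\nabla f(y+s)-\nabla f(y)-\nabla^2f(x)s\|\le L_0\|s\|\le\lambda\|s\|/4.
$$

Adding the MINRES residual proves acceptance.

**Step 2: count the calls.** The value of $\lambda$ starts at $16/A\le32L_0$ and is multiplied by four at each rejection. Thus $\lambda\le32L_0$ throughout. It follows that $\theta$ is bounded away from zero and the epoch ends, with $32A\le\sum_ka_k\le33A$. Since rejections halve $\theta$,

$$
\sum_{\text{trials based at }\bar x^j}\theta\le\frac14,\qquad
\sum_{\text{trials based at }x^k}\theta\le2\theta_k\le\frac{2a_k}A.\tag{11}
$$

Lemma 2.3, with $\eta=m=M=32L_0$, bounds the cost of a trial by $C\sqrt{L_0/\lambda}=2C\theta\sqrt{L_0A}$. Summing with (11) bounds $K_j$.

**Step 3: average.** Jensen's inequality, (7), and (8) give the bound on $\Delta_{j+1}$. It implies $2A_{j+1}\Delta_{j+1}\le\rho_j^2/16$, which gives the bound on $\rho_{j+1}$. ∎

**Theorem 3.2 (Uniform inverse-square bound).** *The outputs of Algorithm 1 have nonincreasing values, and $K(\varepsilon)\le C\sqrt{L_0D_0^2/\varepsilon}$.*

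*Proof.* By (9), $\rho_0\le\sqrt5R_0$. Induction in (10) gives

$$
\rho_j\le3D_0,\qquad \Delta_j\le5D_0^2/A_j.\tag{12}
$$

Only epochs with $\Delta_j>\varepsilon$ are needed, and these have $A_j<5D_0^2/\varepsilon$. Their cost bounds form a geometric series. The initial gradient is absorbed because $\varepsilon<\Delta_0\le L_0D_0^2/2$. ∎

## 4 Beyond the inverse-square rate

We now improve the bound on $K_j$ for the same algorithm.

### 4.1 Comparing the curvature at two points

Lipschitz continuity compares Hessians at points a distance $S$ apart with an error of order $HS$. For a convex function, the next lemma reduces that error to order $\tau^2HS$, at the price of a factor $\tau$ in the curvature being bounded.

**Lemma 4.1 (Curvature comparison).** *Suppose $\mathbb B(x,r)$ and $\mathbb B(x',r)$ lie in $\mathcal D$, where $r>0$ and $\|x-x'\|+r\le S$. For every unit vector $u$ and $0<\tau\le1/2$,*

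$$
\tau\,u^T\nabla^2f(x)u\le u^T\nabla^2f(x')u+\frac2{r^2}\bigl[\nabla f(x)^T(x-x')+\Delta(x')\bigr]+Hr+2\tau^2HS.
$$

*Proof.* Put $t=\tau r$. Convexity at $x\pm tu$ gives

$$
f(x'\pm ru)\ge f_\star+\nabla f(x\pm tu)^T\bigl(x'-x\pm(r-t)u\bigr).
$$

Expand both sides by (1) and average over the two signs. The terms that are odd in $u$ cancel, leaving

$$
\Delta(x')+\frac{r^2}2u^T\nabla^2f(x')u+\frac{Hr^3}3
\ge\nabla f(x)^T(x'-x)+t(r-t)\,u^T\nabla^2f(x)u-Ht^2S.
$$

Use $t(r-t)\ge\tau r^2/2$ and multiply by $2/r^2$. ∎

### 4.2 A sharper bound for one epoch

Fix an epoch $j$ with $\Delta_j>0$. For $j=0$, read the index $j-1$ as $0$. With $A=A_j$, define

$$
\rho=\max\{\rho_{j-1},\rho_j\},\quad \Xi_j=1+AH\rho,\quad \xi_j=1+\frac{H\rho}{\mu_\star},\quad r=\rho\,\Xi_j^{-1/3},\quad \nu=\frac{\Xi_j^{2/3}}A.
$$

Here $r$ is the radius on which we use Taylor estimates, and $\nu$ is the corresponding curvature scale. The definitions give

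$$
r\le\rho,\qquad Hr\le\nu,\qquad \nu r^2=\rho^2/A,\qquad \Delta_j\le\tfrac12\nu r^2,\qquad \Delta_{j-1}\le\nu r^2.\tag{13}
$$

Call the epoch *interior* if $\mathbb B(x,r)\subseteq\mathcal D$ whenever $\Delta(x)\le\Delta_{j-1}$. If $\mathcal D=\mathbb R^d$, every epoch is interior. In general, an epoch is interior once

$$
A_j\ge\frac{72D_0^2}{\varepsilon_{\rm loc}},\qquad
\varepsilon_{\rm loc}=\min\bigl\{\Delta_0,\;H(\Delta_0/L_0)^{3/2}\bigr\}.\tag{14}
$$

Indeed, (12) then gives $\Delta_{j-1}\le10D_0^2/A\le\Delta_0/4$ and $r^3\le9D_0^2/(AH)\le r_{\rm in}^3$, so Lemma 2.2(ii) applies.

We first show that backtracking stops at the scale $\nu$.

**Lemma 4.2 (Small regularization).** *Every trial of an interior epoch has $\lambda\le400\nu$.*

*Proof.* The initial value is $16/A\le16\nu$, so it suffices to prove acceptance when $\lambda\ge100\nu$. Put $B=\nabla^2f(x)$ and $v=y-x$. By (7) and (13), $\|v\|^2\le\Delta_j/(2\lambda)\le r^2/400$.

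Let $h=-(B+\lambda I)^{-1}\nabla f(x)$. Suppose $\|h\|>r/10$, and put $t=r/(10\|h\|)$. Then (1) gives

$$
f(x+th)-f(x)\le-t\lambda\|h\|^2+\frac{Hr^3}{3000}\le-\nu r^2+\frac{\nu r^2}{3000}<-\Delta_j.
$$

This is impossible, so $\|h\|\le r/10$.

Expanding $\nabla f(y)$ at $x$ in the linear system gives

$$
\|s\|\le\|h\|+\|v\|+H\|v\|^2/\lambda+\|s\|/4.
$$

Hence $\|s\|\le r/4$, and $[y,y+s]\subseteq\mathbb B(x,r/2)$. It follows that

$$
\|\nabla f(y+s)-\nabla f(y)-Bs\|\le Hr\|s\|\le\lambda\|s\|/4,
$$

and the trial is accepted. ∎

Next we locate the spectrum. Let $\eta(x)$ be the maximum of $u^T\nabla^2f(x)u$ over unit vectors $u\in\mathcal N$, with $\eta(x)=0$ if $\mathcal N=\{0\}$.

**Lemma 4.3 (Spectrum along an epoch).** *The following statements hold in an interior epoch.*

*(i) At every base point $x$, the spectrum of $\nabla^2f(x)$ lies in*

$$
[0,\eta(x)+2\nu]\cup[\mu_\star/(48\xi_j),\,4L_\star\xi_j].
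$$

*(ii) Both $A\eta(\bar x^j)$ and the $a_k$-weighted mean of $A\eta(x^k)$ are at most $13\,\Xi_j^{5/6}$.*

*(iii) Under (2), every base point satisfies $A\eta(x)\le4\Gamma\,\Xi_j^{2/3}$.*

*Proof.* By (8), we may take $S=3\rho$ when comparing a point of the epoch with $x^\star$.

**Step 1: the large eigenvalues.** Apply Lemma 4.1 to the ordered pair $(x^\star,x)$, with a unit $u\perp\mathcal N$ and $\tau=1/(12\xi_j)$. Since $\nabla f(x^\star)=0$, (13) gives

$$
u^T\nabla^2f(x)u\ge\tau\mu_\star-6\tau^2H\rho-2\nu\ge\frac{\mu_\star}{24\xi_j}-2\nu.
$$

By the Courant–Fischer theorem, the smallest $\dim\mathcal N$ eigenvalues are at most $\eta(x)$, and the others obey this lower bound. If one of the others is below $\mu_\star/(48\xi_j)$, then $2\nu>\mu_\star/(48\xi_j)$, so it lies in the first interval. Finally, $\|\nabla^2f(x)\|\le L_\star+4H\rho\le4L_\star\xi_j$. This proves (i).

**Step 2: the small eigenvalues.** Apply Lemma 4.1 to $(x,x^\star)$, with a unit $u\in\mathcal N$ and $\tau=\frac12\Xi_j^{-1/6}$. Here $2\tau^2HS=\frac32Hr$, so (13) gives

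$$
A\eta(x)\le\Xi_j^{5/6}\Bigl(5+\frac{4A}{\rho^2}\nabla f(x)^T(x-x^\star)\Bigr).\tag{15}
$$

For $j\ge1$, the same inequality holds at the accepted points of epoch $j-1$, using that epoch's minimizer, because $\mathcal N$ is common to all minimizers. In either epoch, (8) bounds the weighted mean of $\gamma_k$ by $\rho^2/(32A)$. Thus the weighted mean of $A\eta(x^k)$ is at most $6\Xi_j^{5/6}$ in both.

**Step 3: the starting point.** For $j=0$, (9) and (15) give $A\eta(x^0)\le13\Xi_0^{5/6}$.

For $j\ge1$, the point $\bar x^j$ is the weighted mean of the points $x^k$ of epoch $j-1$. By convexity, $f(\bar x^j\pm ru)$ is at most the weighted mean of $f(x^k\pm ru)$. Average over the signs, expand by (1), and use $f(x^k)-f(\bar x^j)\le\Delta_{j-1}$. This gives

$$
A\eta(\bar x^j)\le6\Xi_j^{5/6}+A\Bigl(\frac{2\Delta_{j-1}}{r^2}+\frac43Hr\Bigr)\le10\,\Xi_j^{5/6}.
$$

**Step 4: the doubling case.** Let $x^\star$ be as in (2), and let $u\in\mathcal N$ be a unit vector. The point $x\pm ru/2$ is the midpoint of $2x-x^\star$ and $x^\star\pm ru$. Hence $\Delta(x\pm ru/2)\le\Gamma\Delta(x)/2+Hr^3/6$.

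By (1), the mean of these two gaps is at least $\frac{r^2}8u^T\nabla^2f(x)u-Hr^3/24$. Therefore

$$
\eta(x)\le4\Gamma\Delta(x)/r^2+\tfrac53Hr\le4\Gamma\nu.\qquad∎
$$

Combining these estimates with Lemma 2.3 gives the bound used in all remaining rates.

**Proposition 4.4 (Cost of an interior epoch).** *An interior epoch satisfies*

$$
K_j\le C\sqrt{\kappa_\star}\;\xi_j\,\log(2+\mu_\star A_j)\;\Xi_j^{5/12}.
$$

*Under (2), the last factor may be replaced by $\sqrt\Gamma\,\Xi_j^{1/3}$.*

*Proof.* Put $\eta'(x)=\eta(x)+400\nu$. By Lemma 4.2, $\eta'(x)\ge\max\{\lambda,1/A\}$. Lemmas 2.3 and 4.3(i) bound the cost of a trial based at $x$ by

$$
C\sqrt{\kappa_\star}\,\xi_j\log(2+\mu_\star A)\;\theta\sqrt{A\eta'(x)}.
$$

By (11),

$$
\sum_{\rm trials}\theta\sqrt{A\eta'(x)}\le\frac14\sqrt{A\eta'(\bar x^j)}+\frac2A\sum_ka_k\sqrt{A\eta'(x^k)}.
$$

Now use $\sum_ka_k\le33A$, concavity of the square root, and part (ii) or (iii) of Lemma 4.3. ∎

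### 4.3 Main result: acceleration without nondegeneracy

It remains to sum over the epochs. Define

$$
\Lambda=\sqrt{\kappa_\star}\Bigl(1+\frac{HD_0}{\mu_\star}\Bigr),\qquad
\ell=\log\Bigl(2+\frac{\mu_\star D_0^2}\varepsilon\Bigr).
$$

Let $K_{\rm entry}=0$ if $\mathcal D=\mathbb R^d$. Otherwise let $K_{\rm entry}=C\sqrt{L_0D_0^2/\varepsilon_{\rm loc}}$, with $\varepsilon_{\rm loc}$ from (14). The algorithm uses none of these quantities.

**Theorem 4.5 (Faster convergence at arbitrary minimizers).** *Under Assumptions 1–3, for every $0<\varepsilon<\Delta_0$,*

$$
\boxed{\;K(\varepsilon)\le K_{\rm entry}+C\Lambda\,\ell\,\Bigl[\ell+\Bigl(\frac{HD_0^3}\varepsilon\Bigr)^{5/12}\Bigr].\;}
$$

*In particular, the gap after $K$ calls is $O\bigl(HD_0^3(\Lambda\log K/K)^{12/5}\bigr)$ as $K\to\infty$. The square bracket may be replaced by*

*(a) $\sqrt\Gamma\,\bigl[\ell+(HD_0^3/\varepsilon)^{1/3}\bigr]$ under the doubling condition (2);*

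*(b) $(1+H/\sigma)^{5/12}\,\ell$ under (3) with $p=3$;*

*(c) $\ell+C_p\bigl(H\sigma^{-3/p}\varepsilon^{3/p-1}\bigr)^{5/12}$ under (3) with $p>3$, where $C_p$ depends only on $p$.*

*Proof.* We count the epochs with $\Delta_j>\varepsilon$. They satisfy $A_j<5D_0^2/\varepsilon$.

By Lemma 3.1 and (14), the epochs that are not interior cost at most $K_{\rm entry}$ in total. Those with $\mu_\star A_j\le1$ cost at most $C\sqrt{L_0/\mu_\star}$ in total. This is at most $C\Lambda$, because $L_0\le L_\star+2HD_0$.

At most $C\ell$ epochs remain. For each of them, (12) gives

$$
\sqrt{\kappa_\star}\,\xi_j\le3\Lambda,\qquad \log(2+\mu_\star A_j)\le C\ell,\qquad \Xi_j\le1+3HD_0A_j.
$$

For $\alpha\in\{1/3,5/12\}$, geometric summation yields

$$
\sum_j\Xi_j^\alpha\le C\ell+C(HD_0^3/\varepsilon)^\alpha.
$$

Proposition 4.4 now proves the general bound and (a).

Assume (3) with $p\ge3$, and put $\pi_j=(\sigma A_j)^{-1/(p-2)}$. Then $\pi_j/2\le\pi_{j+1}\le\pi_j$. We claim that $\rho_j\le8\pi_j$.

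By (9), $\sigma A_0R_0^p\le2R_0^2$. Hence $R_0\le2\pi_0$ and $\rho_0\le2\sqrt5\,\pi_0$. If the claim holds at $j$, then (10) gives

$$
\sigma R_{j+1}^p\le\Delta_{j+1}\le\pi_j^2/A_j=\sigma\pi_j^p,\qquad
\rho_{j+1}\le2\pi_j+\pi_j\le6\pi_{j+1}.
$$

This proves the claim. Consequently,

$$
\Xi_j\le1+16(H/\sigma)\pi_j^{3-p},\qquad \Delta_j\le32\sigma\pi_j^p.
$$

For $p=3$, the first bound proves (b). For $p>3$, the numbers $\pi_j^{3-p}$ increase geometrically, and every counted epoch has $\pi_j>(\varepsilon/(32\sigma))^{1/p}$. Summation proves (c). ∎

### 4.4 The nondegenerate case

At a nondegenerate minimizer, each epoch makes enough progress to pay for the logarithm in its cost. This recovers the local order of [1].

**Theorem 4.6 (Accelerated linear convergence).** *If $\mathcal N=\{0\}$, then*

$$
K(\varepsilon)\le K_{\rm loc}+C\sqrt{\kappa_\star}\log(\Delta_0/\varepsilon),
$$

*where $K_{\rm loc}$ is finite and independent of $\varepsilon$.*

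*Proof.* We may assume that every $\Delta_j$ is positive. The minimizer is unique and $\Delta_j\to0$. For large $j$, compactness gives $\nabla^2f\succeq\frac12\mu_\star I$ on $\{x:\Delta(x)\le\Delta_j\}$. On that set,

$$
\tfrac14\mu_\star\|x-x^\star\|^2\le\Delta(x)\le\|\nabla f(x)\|^2/\mu_\star.
$$

The first inequality and (10) give $\rho_{j+1}\le\frac38\rho_j$ once also $\mu_\star A_j\ge4$. Thus $A_j\rho_j\to0$, and all late epochs are interior with $\Xi_j,\xi_j\le2$.

In these epochs Lemma 4.2 gives $\lambda_k\le C/A_j$. The second inequality, (7), and averaging then give $\Delta_{j+1}\le C\Delta_j/(\mu_\star A_j)$. Hence, for all large $j$,

$$
\log(\Delta_j/\Delta_{j+1})\ge\tfrac12\log(2+\mu_\star A_{j+1}).
$$

Proposition 4.4 yields $K_{j+1}\le C\sqrt{\kappa_\star}\log(\Delta_j/\Delta_{j+1})$. Sum over the large $j$ with $\Delta_{j+1}>\varepsilon$. ∎

### 4.5 Why the logarithms are necessary

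We use the oracle class of [1]. A *linear-span method* starts at zero and chooses all query points, HVP inputs, and outputs in the span of the vectors already returned. Memory and function values within that span are free. Algorithm 1, started at zero, belongs to this class.

**Theorem 4.7 (Lower bounds with a spectral gap).** *Let $\kappa\ge4$ and $0<\varepsilon\le c$. In each case below there is a convex function with a globally Lipschitz Hessian, $H,D_0\le C$, and a unique minimizer whose Hessian spectrum lies in $\{0\}\cup[1,\kappa]$.*

*(i) The function satisfies (2) with $\Gamma=16$, and every linear-span method needs at least $c\sqrt\kappa\,\varepsil" "on^{-1/3}\log(1/\varepsilon)$ calls to reach gap $\varepsilon$.*

*(ii) The function satisfies (3) with $p=3$ and $\sigma\ge c$, and every linear-span method needs at least $c\sqrt\kappa\log^2(1/\varepsilon)$ calls to reach gap $\varepsilon$.*

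The proof is in Appendix A. On these classes, $K_{\rm entry}=0$ and $\Lambda\le C\sqrt\kappa$. Parts (a) and (b) of Theorem 4.5 therefore match the lower bounds up to universal constants. In particular, cubic growth and a spectral gap do not permit a dimension-free linear rate in this oracle class.

## 5 Conclusion

The inverse-square bound is sharp only when the spectral gap at the solution is left uncontrolled. Once that gap enters the constants, every problem in the class of [1] admits a better exponent. Attaining it requires no problem parameters and only linear memory.

Two limitations remain. The constant $\Lambda$ can be large, in which case Theorem 3.2 is the better bound at moderate accuracy. Without the doubling condition, our results place the optimal rate exponent only between $12/5$ and $3$.

## Appendix A Proof of the lower bounds

Both hard functions use a linear system whose solution stays far from a large Krylov space. For a matrix $Q$ and a vector $b$, write $\mathcal K_i(Q,b)=\operatorname{span}\{Qb,\ldots,Q^ib\}$ and $\mathcal K_0=\{0\}$.

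### A.1 A hard system with two clusters

**Lemma A.1.** *Let $\kappa\ge4$ and $0<\eta\le1$. Let $n\ge1$ be an integer, and put $\delta=\eta/(20n^2)$. There are an integer $M\ge\frac n8\sqrt\kappa\log(1/\eta)$, a diagonal matrix $Q$ with spectrum in $[\delta,\eta]\cup[2,\kappa]$, and a vector $b$ such that*

$$
\|Qb\|=\delta,\qquad \|b\|\le1,\qquad \operatorname{dist}\bigl(b,\mathcal K_M(Q,b)\bigr)\ge1/9.
$$

*Proof.* **Step 1: build a polynomial map.** Put $m=\lfloor\frac18\sqrt\kappa\log(1/\eta)\rfloor$ and

$$
Z=\mathsf T_m\Bigl(\frac{\kappa+2}{\kappa-2}\Bigr),\qquad
S(t)=\frac1Z\mathsf T_m\Bigl(\frac{\kappa+2-2t}{\kappa-2}\Bigr),\qquad
P(t)=\Bigl(1+\frac1{n^2}-\frac{4t}\eta\Bigr)S(t).
$$

Since $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we have $Z\le e^{4m/\sqrt\kappa}\le\eta^{-1/2}$. All roots of $S$ are real and exceed $2$, so $\log S$ is concave on $[0,2]$. On that interval,

$$
1\ge S(t)\ge Z^{-t/2}\ge1-\frac t{4\eta}.
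$$

It follows that $P\ge1$ on $[0,4\delta]$ and $P(\eta)<-1$. If $m\ge1$, then $P$ alternates in sign at the $m+1$ Chebyshev extrema in $[2,\kappa]$, starting with a negative value. Its modulus there is at least $(8/\eta-2)\sqrt\eta>1$.

**Step 2: choose the eigenvalues.** Put $M=n(m+1)+1$. The polynomial $P$ crosses $[-1,1]$ once within $[4\delta,\eta]$ and $m$ times within $[2,\kappa]$, in alternating directions. We can therefore choose $t_1<\cdots<t_M$ in these two intervals with $P(t_i)=\cos((i-1)\pi/n)$. Add the node $t_0=\delta$.

The polynomial $\Psi(t)=(1-t/(2\delta))\,\mathsf T_n(P(t))$ has degree $M$ and satisfies

$$
(-1)^i\Psi(t_i)\ge\frac{t_i}{4\delta}\quad(0\le i\le M),\qquad \Psi(0)\le\cosh\sqrt2<\frac94.
$$

Let $l_i$ be the value at zero of the $i$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^i$. Interpolating $\Psi$ at zero gives

$$
W:=\sum_i|l_i|t_i\le9\delta.
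$$

**Step 3: choose the vector.** Set $Q=\operatorname{diag}(t_i)$, $g_i=\sqrt{|l_i|t_i/W}$, and $b=\delta Q^{-1}g$. Then $\|g\|=1$, which gives the two norm assertions.

For $x\in\mathcal K_M(Q,b)$, write $b-x=\varphi(Q)b$, where $\deg\varphi\le M$ and $\varphi(0)=1$. Interpolation and the Cauchy–Schwarz inequality give

$$
1=\sum_il_i\varphi(t_i)\le W\sum_ig_i^2\frac{|\varphi(t_i)|}{t_i}\le\frac W\delta\|b-x\|\le9\|b-x\|.\qquad∎
$$

### A.2 Proof of Theorem 4.7(i)

We remove the small eigenvalues near the minimizer, in a region that the method cannot reach within its budget.

Apply Lemma A.1 with $\eta=1/n$, so that $\delta=1/(20n^3)$. Obtain $\widetilde Q$ from $Q$ by replacing each eigenvalue $t$ by $\min\{t,\eta\}$, and put $B=Q-\widetilde Q$. The spectrum of $B$ lies in $\{0\}\cup[1,\kappa]$. With $y=x-b$ and $\omega^2=\delta/100$, define

$$
f(x)=\frac12y^TBy+\frac{\omega^2}2\chi\Bigl(\frac{y^T\widetilde Qy}{\omega^2}\Bigr),\qquad
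\chi(s)=s-\frac{1-(1-s)_+^3}3.
$$

The function $\chi$ is convex and increasing on $[0,\infty)$, with $\chi(0)=\chi'(0)=0$. Thus $f$ is convex, its unique minimizer is $b$, and $\nabla^2f(b)=B$. Since $\chi'$ is concave, $\chi(4s)\le16\chi(s)$. This proves (2) with $\Gamma=16$.

The Hessian of $z\mapsto\frac12\chi(\|z\|^2)$ is $\chi'I+2\chi''zz^T$. It is constant outside the unit ball and $20$-Lipschitz in every dimension. Hence $\nabla^2f$ has Lipschitz constant at most $20\eta^{3/2}/\omega\le900$. Moreover,

$$
f(0)\le\tfrac12b^TQb\le\delta/2,\qquad f(x)\ge\tfrac\delta2\|y\|^2-\tfrac\delta{600},
$$

so $D_0\le2$.

On $\mathcal K_M(Q,b)$ we have $y^T\widetilde Qy\ge\delta/81>\omega^2$. Near this space, $f$ equals $\frac12y^TQy-\omega^2/6$. A call with inputs in $\mathcal K_i$, for $i<M$, therefore returns a vector in $\mathcal K_{i+1}$. After $M$ calls, every permitted output has gap at least

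$$
\frac\delta{162}-\frac\delta{600}\ge\frac1{5000n^3}.
$$

Choose the largest $n$ for which the last number exceeds $\varepsilon$, and use $M\ge\frac18\sqrt\kappa\,n\log n$. ∎

### A.3 Proof of Theorem 4.7(ii)

Here we hide a new linear system at each of $J$ scales.

**Step 1: define the quadratics.** Fix a small universal constant $\vartheta\le1/100$, and put $\delta_j=\vartheta^j$. For $1\le j\le J$, apply Lemma A.1 with $n=1$ and $\eta=20\delta_j$. It gives $Q_j$, $b_j$, and $M_j\ge j\sqrt\kappa/8$.

Work in the orthogonal sum of these $J$ spaces, which we call blocks. On block $j$, the truncation used in Section A.2 gives

$$
Q_j=B_j+E_j+\delta_jI,\qquad 0\preceq E_j\preceq19\delta_jI,
$$

where the spectrum of $B_j$ lies in $\{0\}\cup[1,\kappa]$. Extend $B_j$, $E_j$, and $b_j$ by zero to the whole space. Put $B=\sum_jB_j$, and set $E_j=0$ and $b_j=0$ for $j>J$. For all $j\ge1$, define

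$$
G_j=B+\sum_{i\ge j}E_i+\delta_jI,\qquad c_j=\sum_{i\le j}\delta_ib_i,\qquad q_j(x)=\tfrac12(x-c_j)^TG_j(x-c_j).
$$

The matrix $G_j$ equals $Q_j$ on block $j$. Put $F_j=G_j-G_{j+1}$ and $h_j=\delta_jG_jb_j$. Then $\frac12\delta_jI\preceq F_j\preceq20\delta_jI$ and $\|h_j\|\le\delta_j^2$. With $y=x-c_j$,

$$
q_{j+1}(x)-q_j(x)=-\tfrac12y^TF_jy-h_{j+1}^Ty+\text{const}.\tag{16}
$$

**Step 2: join them.** Fix a smooth convex function $\zeta$ with slope $-1/2$ on $[0,1/2]$ that vanishes on $[1,\infty)$. Fix a smooth function $\beta$ equal to one on $[0,90^{-2}]$ and zero on $[10^{-2},\infty)$. With $\omega_j^2=\delta_j^3/200$ and $y=x-c_j$, let

$$
\psi_j(x)=\omega_j^2\,\zeta\Bigl(\frac{y^TF_jy}{\omega_j^2}\Bigr)-\beta\Bigl(\frac{\|y\|^2}{\delta_j^2}\Bigr)h_{j+1}^Ty.
$$

This function vanishes outside $U_j=\mathbb B(c_j,\delta_j/10)$. It agrees with (16), up to a constant, on $\mathbb B(c_j,\delta_j/90)$. The latter ball contains $U_{j+1}$ in its interior.

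The derivatives of $\psi_j$ of order $k\le3$ have norm at most $C\delta_j^{3-k}$, in every dimension. The Hessian of its first term is at least $-F_j$. The Hessian of its second term has norm at most $C\vartheta\delta_{j+1}$, with $C$ independent of $\vartheta$. Choose $\vartheta$ so that this is at most $\delta_{j+1}/2$.

Define $f_j=q_1+\sum_{i<j}\psi_i$ and $f=\lim_jf_j$. The series and its first two derivatives converge uniformly. By induction, $f_j$ equals $q_j$ plus a constant near $U_j$.

**Step 3: check the function class.** The balls $U_j$ shrink to the point $x^\star=c_J$. At this point, $\nabla f=0$ and $\nabla^2f=\lim_jG_j=B$.

Outside $U_1$ we have $f=q_1$. On $U_j\setminus U_{j+1}$, we have $f=q_j+\psi_j+\text{const}$. The third derivative is therefore bounded by $C$ away from $x^\star$. Since the Hessian is continuous, it is globally $C$-Lipschitz.

On $U_j\setminus U_{j+1}$, we also have $\nabla^2f\succeq\frac12\delta_{j+1}I$ and $\|x-x^\star\|\le\delta_j/5$. Together with $G_1\succeq\vartheta I$, this gives

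$$
\nabla^2f(x)\succeq\vartheta\min\{1,\|x-x^\star\|\}\,I
$$

everywhere. Hence $f$ is convex, and

$$
\Delta(x)\ge\frac\vartheta6\min\{1,\|x-x^\star\|\}^3.\tag{17}
$$

Since $\|c_1\|\ge\delta_1/9$, the origin lies outside $U_1$. Thus $\Delta(0)\le\|h_1\|\|x^\star\|\le2\vartheta^3<\vartheta/6$. By (17), $D_0\le1$, and (3) holds with $p=3$ and $\sigma=\vartheta/6$.

**Step 4: count the calls.** Let $V_{j,i}$ be the sum of the first $j-1$ blocks and $\mathcal K_i(Q_j,b_j)$. If $i\le M_j$ and $x\in V_{j,i}$, then $\|x-c_j\|\ge\delta_j/9$. Hence $f=f_j$ near $x$.

The matrices $F_1,\ldots,F_{j-1}$ act as multiples of the identity on block $j$ and all later blocks. On block $j$, the matrix $G_1$ equals $Q_j$ plus a multiple of the identity. Consequently, $\nabla f(x)$ vanishes on the later blocks. Its component in block $j$ is a combination of $x_{[j]}$, $Q_jx_{[j]}$, and $h_j$, where $x_{[j]}$ is that component of $x$.

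Thus $\nabla f$ maps $V_{j,i}$ into $V_{j,i+1}$. Differentiating within $V_{j,i}$ gives the same conclusion for HVPs.

Since $V_{j,M_j}\subseteq V_{j+1,0}$, every output after $\sum_jM_j\ge\sqrt\kappa J^2/16$ calls lies in $V_{J,M_J}$. Its distance from $x^\star$ is at least $\delta_J/9$. By (17), its gap is at least $\vartheta^{3J+1}/4374$. Choosing the largest $J$ for which this exceeds $\varepsilon$ completes the proof. ∎
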